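# A Telescoping Identity Simplifies Dynamic Privacy Budget Allocation for Differentially Private Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Gradient Descent (PGD) has to divide a fixed privacy budget among its iterations. For smooth losses satisfying the Polyak-Łojasiewicz condition, Hong, Wang and Zhou showed that exponentially decaying noise minimizes the utility upper bound, and that the minimum is $\Theta(\kappa^2/(\kappa^2+1/\alpha))$. Here $\kappa$ is the condition number and $\alpha$ is the normalized noise level. Their proof solves two nested optimization problems, one for the schedule and one for the number of iterations. We replace both by a one-step identity, which says that the reciprocal of the bound grows by at most a constant times the budget spent. Summing the identity gives the lower bound, and its equality case gives the schedule and the stopping time. The proof also handles integer stopping times with explicit constants, and its lower bound extends to varying learning rates.

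## 1 Introduction

A common way to learn from sensitive data is to add Gaussian noise to each gradient [1, 3]. Every noisy gradient uses part of a finite *privacy budget*, and a more accurate gradient uses more. Experiments indicate that the noise should decrease during training [10, 16].

Hong, Wang and Zhou [7] explained this observation under the Polyak-Łojasiewicz (PL) condition. Their main result, Theorem 4.4 of [7], identifies the schedule that minimizes an upper bound on the final excess risk and determines the order of the minimum. For $N$ samples, this removes a factor $\ln N$ from their bound for uniform noise.

Their proof expands the bound as a weighted sum and minimizes it for a fixed horizon by Cauchy–Schwarz. It then sums a geometric series, minimizes again over a real-valued horizon, and substitutes the minimizer. The simple form of the answer appears only at the end. This suggests two questions: 1) *Can the optimal value be read off from a single iteration?* 2) *Does the same reason determine both the schedule and the stopping time?*

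We answer both by tracking the *precision*, by which we mean the reciprocal of the bound. We make three contributions. 1) We show that budget is converted into precision at a best rate that does not depend on the iteration or on the current error. The theorem of [7] follows by telescoping. 2) We prove the theorem for integer horizons, at a cost of at most a factor $1+\alpha$. We also show that the horizon printed in [7] must be corrected if the constants are to be independent of $\kappa$. 3) We deduce from the same identity that tuning learning rates improves the bound by at most a factor $4(1+\alpha)$.

## 2 Related Work

**Dynamic Budget Allocation.** Wang, Ye and Xu [15] analyzed PGD with uniform noise under the PL condition. The optimal schedule and optimal value studied here are due to [7]. Kuru et al. [9] divide a budget among Laplace-perturbed steps of accelerated methods. Van Dessel and Glineur [14] solve a general allocation problem for inexact oracles with a given number of iterations. Biccari and Song [4] treat noise allocation as a finite-horizon control problem and obtain a square-root rule in the linear-quadratic case. We know of no earlier proof of the joint optimization over schedule and horizon that is simpler than the one in [7]. Table 1 compares that proof with ours.

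*Table 1. The two proofs of the dynamic schedule theorem.*

| Task | Hong et al. [7] | This paper |
|---|---|---|
| Lower bound over all schedules and horizons | Two nested minimizations | Sum of a one-step identity |
| Optimal schedule | Cauchy–Schwarz and a geometric series | Equality case of the identity |
| Stopping time | Minimizer of a function of real $T$ | The time at which the budget runs out |
| Rounding to an integer horizon | Not analyzed | Factor at most $1+\alpha$ |

**Proof Techniques.** The descent estimate under the PL condition is standard [8, 13, 15]. Telescoping reciprocal errors is a classical device for smooth convex minimization [11, Section 2.1.5]. It is also well known that geometrically decaying noise preserves linear convergence [5, Section 5]. Balles et al. [2] and Pirotta and Restelli [12] choose batch sizes by maximizing the one-step gain per unit cost. Our observation is that, when gain is measured in precision, this maximum is the same at every step. The one-step choice therefore certifies global optimality.

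## 3 Private Gradient Descent

**Notations.** We follow the notation of [7]. The empirical loss is $f(\theta)=\frac1N\sum_{n=1}^N f(\theta;x_n)$ for $\theta\in\mathbb R^D$, and $\theta^*$ is a minimizer. We write $\nabla_t=\nabla f(\theta_t)$. The initial point $\theta_1$ is fixed, and $\Delta=f(\theta_1)-f(\theta^*)>0$. All results remain true if $\Delta$ is replaced by a public upper bound on this gap.

**Assumptions.** The sample losses are differentiable and $G$-Lipschitz. The loss $f$ has the following two properties, with $0<\mu\le M$.

**Definition 3.1 ($M$-smoothness).** For all $x,y$,
$$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac M2\|y-x\|^2 .$$

**Definition 3.2 (PL condition [13]).** For all $\theta$,
$$\|\nabla f(\theta)\|^2\ge 2\mu\,(f(\theta)-f(\theta^*)).$$

A *schedule* is a sequence of positive numbers $\sigma_1,\dots,\sigma_T$, and $T\ge1$ is its *horizon*. PGD performs the updates
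$$\theta_{t+1}=\theta_t-\eta_t(\nabla_t+w_t),\qquad w_t=G\sigma_t\nu_t/N,\qquad t=1,\dots,T,$$
with independent $\nu_t\sim\mathcal N(0,I)$. We take $\eta_t=1/M$ except in Section 4.2. Given a budget $R>0$, a schedule is *feasible* if
$$\sum_{t=1}^T\sigma_t^{-2}\le R .$$

This constraint comes from zero-concentrated differential privacy (zCDP). Adding $\mathcal N(0,S^2\sigma^2I)$ to a query of $\ell_2$-sensitivity $S$ is $\frac1{2\sigma^2}$-zCDP, and these costs add under adaptive composition [6]. In the convention of [7], adjacent datasets differ by dropping one summand of $f$, so $S=G/N$. A feasible schedule fixed in advance thus makes PGD $\frac R2$-zCDP. Our proofs use neither this fact nor Lipschitz continuity.

## 4 Dynamic Policies by Telescoping Precision

Utility is measured by the expected excess risk, $\operatorname{EER}=\mathbb E f(\theta_{T+1})-f(\theta^*)$. As in [7], define
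$$\alpha=\frac{DG^2}{2RMN^2\Delta},\qquad \kappa=\frac M\mu,\qquad \gamma=1-\frac1\kappa ,$$
and the normalized excess risk upper bound
$$\operatorname{ERUB}=\gamma^T+\alpha R\sum_{t=1}^T\gamma^{T-t}\sigma_t^2 .$$
Let $\operatorname{ERUB}_{\min}$ be its infimum over feasible schedules of all horizons. Here, as in [7], optimality and lower bounds refer to the ERUB and not to the EER of a particular loss.

### 4.1 Gradient Descent and the Price of Precision

We use the ERUB only through the recursion
$$E_t=\gamma E_{t-1}+\alpha R\sigma_t^2 , \tag{1}$$
which gives $E_T=\operatorname{ERUB}$ when $E_0=1$. The next estimate is known [7, 15]. We reprove it in the appendix, which contains all the proofs.

**Theorem 4.1.** *For every schedule, $\operatorname{EER}\le\Delta\cdot\operatorname{ERUB}$.*

Three more constants will be convenient:
$$s=\sqrt\gamma,\qquad \lambda=\frac{(1-s)^2}{\alpha},\qquad B=\frac1{1+\lambda}.$$
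Since $(1-s)(1+s)=1/\kappa$ and $0\le s<1$,
$$\frac1{4\kappa^2\alpha}\le\lambda\le\frac1{\kappa^2\alpha}. \tag{2}$$
The key lemma says that the whole budget buys at most $\lambda$ units of precision, however it is divided.

**Lemma 4.2 (Price of precision).** *Let $E_t$ follow (1) from any $E_0>0$, under any schedule. Then*
$$\frac1{E_T}-\frac1{E_0}\le\frac\lambda R\sum_{t=1}^T\sigma_t^{-2}, \tag{3}$$
*with equality if and only if $E_t=sE_{t-1}$ for every $t$.*

#### 4.1.1 Dynamic Schedule

We can now state the theorem of [7] with explicit constants and an integer horizon.

**Theorem 4.3.** *Let $\kappa\ge1$ and $\alpha>0$, and let $T^*$ be the least integer $T\ge1$ with $s^T\le B$.*

*(a) Every feasible schedule, of any horizon, has $\operatorname{ERUB}\ge B$.*

*(b) If $\kappa>1$, then for each horizon $T$ the unique feasible schedule minimizing the ERUB is*
$$\sigma_t^2=\frac1R\,\frac{\gamma^{-T/2}-1}{1-\sqrt\gamma}\,\gamma^{t/2}, \tag{4}$$
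*and its value is*
$$\operatorname{ERUB}=B\left(1+\frac{(1-s^T/B)^2}{\lambda}\right). \tag{5}$$

*(c) At $T=T^*$, this value is at most $(1+\alpha)B$. If $\kappa=1$, where (4) is undefined, the single step $\sigma_1^2=1/R$ satisfies the same bound.*

*Consequently,*
$$\frac{\kappa^2}{\kappa^2+1/\alpha}\le\operatorname{ERUB}_{\min}\le4(1+\alpha)\,\frac{\kappa^2}{\kappa^2+1/\alpha}. \tag{6}$$
*In particular, if $\alpha\le\alpha_0$, then $\operatorname{ERUB}_{\min}=\Theta\big(\kappa^2/(\kappa^2+1/\alpha)\big)$, with constants depending only on $\alpha_0$.*

*Sketch of proof.* The precision starts at $1$ and gains at most $\lambda$, so $E_T\ge B$. Equality requires $E_t=s^t$. By (1) this means $\sigma_t^2\propto s^t$, and by (3) the budget runs out when $s^T=B$. These are already the value, the schedule and the real-valued horizon computed in [7]. For a prescribed integer $T$, we apply the same argument from a different $E_0$, which shifts the objective by a constant. Appendix A.1 gives the details.

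#### 4.1.2 Discussion

**Choice of horizon.** By (5), the best integer horizon makes $s^T$ closest to $B$, so it is $T^*$ or $T^*-1$. The integer $T^*$ is the ceiling of the real horizon used in the *proof* in [7]. The *statement* there gives a different horizon,
$$T_0=\left\lceil2\kappa\ln\left(1+\frac1{\kappa\alpha}\right)\right\rceil .$$
Equation (5) settles this choice too.

**Corollary 4.4.** *Let $\kappa>1$. Then $T^*\le\lceil2\kappa\ln(1+1/(\kappa^2\alpha))\rceil\le T_0$, and for every $T\ge T^*$ the schedule (4) satisfies*
$$\operatorname{ERUB}\le4\kappa^2\alpha=4(1+\kappa^2\alpha)\,\frac{\kappa^2}{\kappa^2+1/\alpha}.$$
*However, if $\alpha=1/\kappa$ and $\kappa\to\infty$, the least ERUB at horizon $T_0$ tends to infinity.*

Thus $T_0$ attains the claimed order whenever $\kappa^2\alpha$ is bounded. This includes the case of fixed $\kappa$ and $\alpha\le\alpha_0$. It does not attain that order uniformly in $\kappa$, whereas $T^*$ does.

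**Sample efficiency.** Theorem 4.1 and Corollary 4.4 give
$$\operatorname{EER}\le\frac{2\kappa^2DG^2}{MN^2R}.$$
This is the rate of [7], with no factor $\ln N$.

### 4.2 Extension to Dynamic Learning Rates

The identity behind Lemma 4.2 concerns one step, so its coefficients may change between steps. Let $\eta_t=h_t/M$ for deterministic $h_t\in(0,2]$, and replace (1) by
$$E_t=\gamma_tE_{t-1}+h_t^2\alpha R\sigma_t^2,\qquad\gamma_t=1-\frac{h_t(2-h_t)}\kappa,\qquad E_0=1. \tag{7}$$

**Theorem 4.5.** *For all such learning rates and every feasible schedule,*
$$\operatorname{EER}\le\Delta E_T\qquad\text{and}\qquad E_T\ge\frac{\kappa^2}{\kappa^2+1/\alpha}.$$

By (6), optimizing the learning rates as well can lower the bound by at most a factor $4(1+\alpha)$.

## 5 Conclusion

The dynamic schedule theorem follows from one fact about a single iteration: budget buys precision at a bounded rate, and the best rate is reached when the bound contracts by $\sqrt\gamma$. This fact determines the optimal value, the schedule and the stopping time. We have not revisited the separate results of [7] on momentum, subsampling and generalization.

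## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. 2016. Deep Learning with Differential Privacy. In *CCS*.

[2] L. Balles, J. Romero, and P. Hennig. 2016. Coupling Adaptive Batch Sizes with Learning Rates. arXiv:1612.05086.

[3] R. Bassily, A. Smith, and A. Thakurta. 2014. Private Empirical Risk Minimization: Efficient Algorithms and Tight Error Bounds. In *FOCS*.

[4] U. Biccari and Y. Song. 2026. When to Spend Privacy: Optimal Allocation in Private Learning. arXiv:2610.39954.

[5] L. Bottou, F. E. Curtis, and J. Nocedal. 2018. Optimization Methods for Large-Scale Machine Learning. *SIAM Review* 60, 2, 223–311.

[6] M. Bun and T. Steinke. 2016. Concentrated Differential Privacy: Simplifications, Extensions, and Lower Bounds. In *Theory of Cryptography*.

[7] J. Hong, Z. Wang, and J. Zhou. 2022. Dynamic Privacy Budget Allocation Improves Data Efficiency of Differentially Private Gradient Descent. In *FAccT*. arXiv:2101.07413.

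[8] H. Karimi, J. Nutini, and M. Schmidt. 2016. Linear Convergence of Gradient and Proximal-Gradient Methods Under the Polyak-Łojasiewicz Condition. In *ECML PKDD*.

[9] N. Kuru, Ş. İ. Birbil, M. Gürbüzbalaban, and S. Yıldırım. 2020. Differentially Private Accelerated Optimization Algorithms. arXiv:2008.01989.

[10] J. Lee and D. Kifer. 2018. Concentrated Differentially Private Gradient Descent with Adaptive per-Iteration Privacy Budget. In *KDD*.

[11] Y. Nesterov. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

[12] M. Pirotta and M. Restelli. 2017. Cost-Sensitive Approach to Batch Size Adaptation for Gradient Descent. arXiv:1712.03428.

[13] B. T. Polyak. 1963. Gradient Methods for the Minimisation of Functionals. *USSR Comput. Math. and Math. Phys.* 3, 4, 864–878.

[14] G. Van Dessel and F. Glineur. 2023. Optimal Inexactness Schedules for Tunable Oracle Based Methods. arXiv:2309.07787.

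[15] D. Wang, M. Ye, and J. Xu. 2017. Differentially Private Empirical Risk Minimization Revisited: Faster and More General. In *NeurIPS*.

[16] L. Yu, L. Liu, C. Pu, M. E. Gursoy, and S. Truex. 2019. Differentially Private Model Publishing for Deep Learning. In *IEEE Symposium on Security and Privacy*.

## A Proofs

### A.1 Gradient Descent

**Proof of Theorem 4.1.** By smoothness,
$$f(\theta_{t+1})-f(\theta_t)\le-\frac{\nabla_t^\top(\nabla_t+w_t)}M+\frac{\|\nabla_t+w_t\|^2}{2M}=\frac{\|w_t\|^2-\|\nabla_t\|^2}{2M}.$$
Apply the PL condition and take expectations, using $\mathbb E\|w_t\|^2/(2M)=\Delta\alpha R\sigma_t^2$. The numbers $e_t=(\mathbb Ef(\theta_{t+1})-f(\theta^*))/\Delta$ then satisfy $e_t\le\gamma e_{t-1}+\alpha R\sigma_t^2$ and $e_0\le1$. Comparison with (1) gives $e_T\le\operatorname{ERUB}$. ∎

**Proof of Lemma 4.2.** Put $r_t=E_t/E_{t-1}>0$. By (1), $\alpha R\sigma_t^2=(r_t-s^2)E_{t-1}$. Hence
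$$\alpha R\sigma_t^2\left(\frac1{E_t}-\frac1{E_{t-1}}\right)=(r_t-s^2)\left(\frac1{r_t}-1\right)=(1-s)^2-\frac{(r_t-s)^2}{r_t}. \tag{8}$$
The right side is at most $(1-s)^2=\alpha\lambda$, with equality exactly when $r_t=s$. Divide by $\alpha R\sigma_t^2$ and sum over $t$. ∎

**Proof of Theorem 4.3.** (a) Lemma 4.2 with $E_0=1$ gives $1/E_T\le1+\lambda$.

(b) Fix $T$ and put $x=s^T\in(0,1)$. Starting (1) from $E_0=u$ instead of $1$ adds $x^2(u-1)$ to $E_T$ for every schedule, so it does not change the minimizers. Choose
$$u=\frac{1/x-1}\lambda>0,\qquad\text{so that}\qquad\frac1{xu}-\frac1u=\lambda .$$
By Lemma 4.2, every feasible schedule then has $E_T\ge xu$, and equality forces $E_t=s^tu$ for all $t$. By (1), exactly one schedule produces this sequence, namely $\alpha R\sigma_t^2=(1-s)s^tu$, which is (4). For this schedule, (3) is an equality with left side $\lambda$, so $\sum_t\sigma_t^{-2}=R$. It is therefore feasible, and it is the unique minimizer.

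Undoing the shift and using $1/B=1+\lambda$, we get
$$\operatorname{ERUB}=xu-x^2(u-1)=x^2+\frac{(1-x)^2}\lambda=B\left(1+\frac{(1-x/B)^2}\lambda\right). \tag{9}$$

(c) If $\kappa>1$ and $T=T^*$, then $s^T\le B<s^{T-1}$, so $0\le1-x/B<1-s$. Since $(1-s)^2/\lambda=\alpha$, the value (9) is at most $(1+\alpha)B$. If $\kappa=1$, the single step gives $\operatorname{ERUB}=\alpha=(1+\alpha)B$.

Finally, (2) places $B$ between $\kappa^2/(\kappa^2+1/\alpha)$ and four times this number. Together with (a) and (c), this gives (6). ∎

### A.2 Other Horizons and Learning Rates

**Proof of Corollary 4.4.** We have $s\le e^{-1/(2\kappa)}$. So if $T\ge2\kappa\ln(1+1/(\kappa^2\alpha))$, then (2) gives
$$s^T\le\frac1{1+1/(\kappa^2\alpha)}\le B.$$
Together with $\kappa^2\ge\kappa$, this proves the bounds on $T^*$. For $T\ge T^*$ we have $0<s^T/B\le1$, so (5) and (2) give
$$\operatorname{ERUB}\le B(1+1/\lambda)=1/\lambda\le4\kappa^2\alpha .$$

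Now let $\alpha=1/\kappa$ and $\kappa\to\infty$. Then $T_0=\lceil2\kappa\ln2\rceil$ and $x=(1-1/\kappa)^{T_0/2}\to1/2$. By (9) and (2), the least ERUB at horizon $T_0$ is at least $(1-x)^2/\lambda\ge\kappa(1-x)^2$, which tends to infinity. ∎

**Proof of Theorem 4.5.** The noise $w_t$ has mean zero and is independent of $\theta_t$. Smoothness therefore gives
$$\mathbb E[f(\theta_{t+1})\mid\theta_t]\le f(\theta_t)-\frac{h_t(2-h_t)}{2M}\|\nabla_t\|^2+\Delta h_t^2\alpha R\sigma_t^2 .$$
Since $0\le h_t(2-h_t)\le1$, we have $\gamma_t\in[0,1]$. The PL condition and comparison with (7) yield $\operatorname{EER}\le\Delta E_T$.

Next, $\gamma_t-(1-h_t/\kappa)^2=h_t^2(\kappa-1)/\kappa^2\ge0$, so $0\le1-\sqrt{\gamma_t}\le h_t/\kappa$. Identity (8), with $\sqrt{\gamma_t}$ and $h_t^2\alpha$ in place of $s$ and $\alpha$, gives
$$\frac1{E_t}-\frac1{E_{t-1}}\le\frac{(1-\sqrt{\gamma_t})^2}{h_t^2\alpha R\sigma_t^2}\le\frac{\sigma_t^{-2}}{\kappa^2\alpha R}.$$
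Summing over $t$ and using feasibility, we obtain $1/E_T\le1+1/(\kappa^2\alpha)$. ∎
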